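\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\dist}{\operatorname{dist}}

\title{The worst-case limit of bit flipping for MDPC codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a Moderate Density Parity Check (MDPC) code of length $n$, given by a parity-check
matrix whose rows and columns have weight $\Theta(\sqrt n)$. The known worst-case guarantees
for bit-flipping decoding of such codes are of order $\sqrt n$, up to logarithmic factors. We
show that the best possible guarantee is $n^{2/3}$, again up to logarithmic factors, when one
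may choose both the matrix and the decoder, among the decoders that flip a bit only if at least
half of its checks are unsatisfied. We first prove that every such matrix has an error of
weight $O(n^{2/3}\log^{5/3}n)$ on which no bit can be flipped. We then construct, for every
designed rate and every large square $n$, a regular MDPC matrix on which the greedy decoder,
which flips one bit with the largest counter at a time, corrects every error of weight at most
$n^{2/3}/\ln^{12}n$. No heuristic assumption is used. The construction is randomized and
asymptotic, we do not analyze it under parallel decoding, and its dual code has light words, so
it is not proposed as a cryptographic key.
\end{abstract}

\section{Introduction}

MDPC codes give McEliece-type cryptosystems with short keys and a very simple decryption
procedure, bit flipping \cite{MTSB13}. This procedure sometimes fails, and its failures can be
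used to recover the secret key \cite{GJS16}. One way to rule them out is to use a matrix on
which \emph{every} error of the prescribed weight is corrected. It is therefore natural to ask
how large this weight can be.

\begin{definition}[type, counters]
An $r\times n$ binary parity-check matrix is of type $(v,w)$ if all its columns have weight $v$
and all its rows have weight $w$. We call it an MDPC matrix when $v$ and $w$ are both
$\Theta(\sqrt n)$. For a position $x$, we write $n_x$ for the number of checks containing $x$.
The counter $u_x$ is the number of these checks that the current word does not satisfy.
\end{definition}

Tillich \cite{T18} proved that one round of parallel majority decoding corrects
$\lfloor v/(2s)\rfloor$ errors when any two columns share at most $s$ rows. For random MDPC
matrices this gives $\Omega(\sqrt n\log\log n/\log n)$ errors. His criterion was refined in
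\cite{SBBC20}, and Bariffi, Mattheus, Neri and Rosenthal \cite{BMNR21} reached
$\Theta(\sqrt n)$ with matrices coming from finite geometry. In his concluding remarks, Tillich
suggests that finer decoders and analyses should improve the worst-case guarantee.

There are two reasons to expect little room for this. The classical worst-case analyses of bit
flipping \cite{ZP75,SS96,B08} rest on expansion, and $t$ columns can meet $\Omega(vt)$ rows only
if $t=O(r/v)=O(\sqrt n)$. Moreover, if each bit is wrong independently with probability $t/n$,
a check is unsatisfied with probability $\frac12-\frac12(1-2t/n)^w$. Once $t$ is a large
multiple of $\sqrt n\log n$, every single check looks like a fair coin. We know of no guarantee
for an MDPC matrix that exceeds $\sqrt n$ by more than logarithmic factors.

The negative results we know of concern particular codes. Small trapping sets are exhibited in
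some codes of given girth and column weight in \cite{CNVM08,DB17}, and the quasi-cyclic codes
used in cryptography are limited by their light codewords \cite{BBCPS21}. They do not say what
an arbitrary matrix can achieve. We answer this question for the following class of decoders.

\begin{definition}[bit-flipping decoder, trapping set]\label{def:bf}
A bit-flipping decoder is any procedure that modifies the received word only by flipping
positions $x$ whose current counter satisfies $u_x\ge n_x/2$, and outputs the resulting word. A
trapping set is a nonempty set $E$ of positions such that $u_x<n_x/2$ for every position $x$
when the error is $E$.
\end{definition}

The flips may be parallel or sequential, the thresholds may be adaptive or random, and the
number of iterations is arbitrary. The decoders of \cite{T18} and \cite{SS96} are included.
None of these decoders corrects a trapping set, since it cannot make a first flip. Our first
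result is that trapping sets are unavoidable.

\begin{theorem}\label{th:upper}
Let $\Hm$ be an $r\times n$ binary matrix, $n\ge2$, whose columns all have weight at least
$v\ge\ln(2n)$. Put $\alpha=(\ln(2n)/v)^{1/3}$. Every set of at least
$18\,r\alpha^2\,(1+\ln(1/\alpha))$ positions contains a trapping set.
\end{theorem}

For an MDPC matrix this size is $O(n^{2/3}\log^{5/3}n)$. In view of the discussion above, one
might take the exponent $2/3$ for a weakness of the proof. Our second result is that it is
attained, by Algorithm~\ref{algo:greedy}. This is the sequential decoder of \cite{SS96} with
the greedy choice of the next bit. It is studied for MDPC codes under the name BF-Max in
\cite{BBCS25}, and for matrices with uniformly random rows in \cite{LPN26}. We let it run until
no flip is possible. Each flip lowers the syndrome weight, so there are at most $r$ flips.

\begin{algorithm}[ht]
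\caption{Greedy bit-flipping decoder for a matrix of type $(v,w)$}\label{algo:greedy}
{\bf Input:} a received word $\mathbf y\in\{0,1\}^n$.
\begin{algorithmic}
\While{$\max_x u_x>v/2$}
\State choose any position $x$ with the largest counter
\State flip $y_x$ and update the counters
\EndWhile
\State \Return $\mathbf y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:lower}
Fix $R\in(0,1)$. Let $w$ be a large enough integer, $n=w^2$ and $v=\lfloor(1-R)w\rfloor$. There
is a parity-check matrix of type $(v,w)$ and length $n$, whose code has rate at least $R$, on
which Algorithm~\ref{algo:greedy} corrects every error of weight at most $n^{2/3}/\ln^{12}n$,
however ties are broken. A randomized polynomial-time algorithm outputs such a matrix with
probability $1-o(1)$.
\end{theorem}

\begin{corollary}
For these $n$, $v$ and $w$, let $t^*$ be the largest $t$ such that some bit-flipping decoder
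corrects all errors of weight at most $t$ on some matrix of type $(v,w)$ and length $n$. Then
$t^*=n^{2/3+o(1)}$.
\end{corollary}

The parameters $n,v,w$ are those of Tillich's construction \cite[Corollary~1]{T18}, so the
guarantee obtained there can be multiplied by $n^{1/6+o(1)}$, and by no more. Two differences
should be kept in mind. We use the greedy decoder instead of one parallel round, and we give no
efficient test that a sampled matrix is good. Also, our dual code has words of weight
$n^{1/3+o(1)}$. Theorem~\ref{th:lower} is thus a statement about the limits of bit flipping,
and not a way to build better keys.

\section{An upper bound for every parity-check matrix}

We prove Theorem~\ref{th:upper} by drawing the error from a distribution that favors satisfied
checks but gives little mass to the empty error. The distribution has two factors. The first is
the square of a function whose Fourier coefficients decay with the distance in a Cayley graph.
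This device comes from the proofs of the first linear programming bound by Friedman and Tillich
\cite{FT05} and by Navon and Samorodnitsky \cite{NS09}, and it biases each check \emph{on
average}. The second is an exponential weight, which we handle by positivity of Fourier
coefficients as in Griffiths' inequality \cite{G67}. Their product controls all $n$ counters
\emph{at once}.

\subsection{Gains}

We identify errors and rows with subsets of $\{1,\dots,n\}$, repeated rows being counted
separately. For a set $c$ let $\chi_c(E)=(-1)^{|c\cap E|}$. Throughout the paper,
\[
\Phi(E)=\sum_{\text{rows }c}\chi_c(E),\qquad g_x(E)=-\sum_{\text{rows }c\ni x}\chi_c(E)=2u_x-n_x .
\]
We call $g_x$ the \emph{gain} of $x$. Flipping $x$ adds $2g_x$ to $\Phi$, and a nonempty error
is a trapping set exactly when all gains are negative.

\subsection{A distribution that favors satisfied checks}

Let $I$ be a set of $t$ positions. Put $\beta=\alpha^2$ and $y=\alpha^2r$, and assume
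$t\ge18y(1+\ln(1/\alpha))$. Note that $\alpha\le1$. Let $V$ be the group of subsets of $I$,
with the symmetric difference written $+$. Every function on $V$ has an expansion
$F=\sum_{Q\in V}\hat F(Q)\chi_Q$, and a row $c$ acts on $V$ as the character of
$\bar c=c\cap I$.

For $Q\in V$, let $\dist(Q)$ be the least number of sets $\bar c$ whose sum is $Q$. Define
\[
W=\sum_{Q\in V}\alpha^{\dist(Q)}\chi_Q ,
\]
where the coefficient is $0$ if $Q$ is not such a sum. For a set $S$ of rows, define a
probability distribution on $V$ by
\[
\mu_S(E)=\frac1{\Lambda_S}\,W(E)^2\exp\Big(\beta\sum_{c\in S}\chi_c(E)\Big),
\]
where $\Lambda_S$ is the normalizing constant. We drop the index when $S$ consists of all rows.

\begin{lemma}\label{lem:bias}
For every set $S$ of rows, $\Lambda\ge\Lambda_S\exp(\alpha\beta(r-|S|))$.
\end{lemma}

\begin{proof}
Call $F$ \emph{smooth} if $\hat F(Q+\bar c)\ge\alpha\hat F(Q)\ge0$ for every $Q$ and every row
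$c$. The function $W$ is smooth because $\dist(Q+\bar c)\le\dist(Q)+1$. Multiplying by a
character translates the coefficients, which preserves smoothness, and nonnegative combinations
of smooth functions are smooth. Since
$\exp(\beta\chi_c/2)=\cosh(\beta/2)+\sinh(\beta/2)\chi_c$, the function
$F=W\prod_{c\in S}\exp(\beta\chi_c/2)$ is smooth. As $\mu_S$ is proportional to $F^2$,
Parseval's identity gives, for every row $c$,
\[
\esp_{\mu_S}\chi_c=\frac{\sum_Q\hat F(Q)\hat F(Q+\bar c)}{\sum_Q\hat F(Q)^2}\ge\alpha .
\]
By Jensen's inequality,
$\Lambda/\Lambda_S=\esp_{\mu_S}\exp(\beta\sum_{c\notin S}\chi_c)\ge\exp(\alpha\beta(r-|S|))$.
\end{proof}

\begin{lemma}\label{lem:zero}
$W(\emptyset)^2\le4\cdot2^t\exp(-3y)$.
\end{lemma}

\begin{proof}
Write $W(\emptyset)=W_1+W_2$, where $W_1$ collects the terms with $\dist(Q)\le6y$. At most
$\binom rj$ sets $Q$ have $\dist(Q)=j$. Hence
\[
W_1\le\alpha^{-6y}\sum_j\binom rj\alpha^{2j}\le\alpha^{-6y}\exp(y).
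\]
Since $18\ln2>12$, we have $t\ln2\ge12y\ln(1/\alpha)+5y$, and so $W_1^2\le2^t\exp(-3y)$. By the
Cauchy--Schwarz inequality,
\[
W_2^2\le2^t\sum_{j>6y}\binom rj\alpha^{2j}\le2^t\exp(-6y)(1+\mathrm e\alpha^2)^r\le2^t\exp(-3y).
\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}

Draw $E$ according to $\mu$. Fix any position $x$, inside or outside $I$, and let $S$ be the
set of rows that do not contain $x$. By Markov's inequality and Lemma~\ref{lem:bias},
\[
\mu(g_x\ge0)\le\esp_\mu\exp(\beta g_x)=\frac{\Lambda_S}{\Lambda}\le\exp(-\alpha^3v)=\frac1{2n}.
\]
Next, $\Lambda\ge\Lambda_\emptyset=2^t\sum_Q\hat W(Q)^2\ge2^t$ and $y\ge\alpha^3v=\ln(2n)$.
Lemma~\ref{lem:zero} therefore gives
\[
\mu(E=\emptyset)=\frac{W(\emptyset)^2\exp(y)}{\Lambda}\le4\exp(-2y)\le\frac1{n^2}\le\frac14 .
\]
With probability at least $1/4$, the set $E$ is nonempty and all $n$ gains are negative. \qed

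\section{A random model for MDPC matrices with a large radius}

We now describe the matrices of Theorem~\ref{th:lower} and state their typical properties. The
proofs of the lemmas of this section are in the appendix.

\subsection{The idea}

A heavy check is informative if the parity of most of its bits is already known. We split the
positions into two large parts $X$ and $Y$ and a few auxiliary positions, and use three special
families of rows.

Rows of family A come in groups that share a heavy part in $Y$ and one auxiliary position. The
decoder flips this position when the shared part has the wrong parity. After that, the rows of
family A behave like light checks on $X$, and $X$ gets corrected. Rows of family B are heavy on
$X$ and light on $Y$, so they now point to the errors in $Y$.

This is not enough, because the rows of family A are now satisfied and they outvote family B on
$Y$. Family C removes the obstacle. When $X$ is almost clean and $Y$ is not, it makes the
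decoder flip many \emph{correct} auxiliary positions. These new errors randomize the rows of
family A, which releases $Y$. They are undone once $Y$ is almost clean.

\subsection{The model}

Put $q=n^{1/3}$ and $L=\ln n$, and round the following quantities down to integers:
\[
\gamma=qL^3,\quad\kappa=qL^8,\quad\lambda=qL^{10},\quad J=\frac{q^2}{L^{12}},\quad
m=\frac{q^2}{L^6},\quad\rho=\frac n{L^2},\quad h=\frac wL,\quad N=\frac n2 .
\]
We also set
\[
M=J\gamma\sim nL^{-9},\qquad\theta=M\lambda/n\sim qL,\qquad U=2q^2L^{-5}.
\]
Let $K$ be the set of numbers $\kappa,2\kappa,4\kappa,\dots$ that are at most $w/L^2$. Then
$|K|\le L$, and $k^*=\max K$ exceeds $w/(2L^2)$. All asymptotic notation refers to
$n\to\infty$ with $R$ fixed, and is uniform in the errors and positions considered.

Partition the positions into a set $Y$ of size $N$, a set $Z_0$ of size $J$, sets $Z_k$ of size
$m$ for $k\in K$, and the remainder $X$. Write $Z=\bigcup_{k\in K}Z_k$, which does not include
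$Z_0$. We have $|X|\sim n/2$ and $|Z_0\cup Z|\le(\frac12+o(1))U$.

For each $a\in Z_0\cup Z$ draw independently a uniform subset $\ell_a$ of $Y$. Its size is
$w-\lambda-1$ if $a\in Z_0$, and $k$ if $a\in Z_k$.

\begin{lemma}\label{lem:sets}
With probability $1-o(1)$ the following statements hold.
\begin{enumerate}[(i)]
\item Every $y\in Y$ lies in at most $2Jw/N$ sets $\ell_a$ with $a\in Z_0$ and, for each
$k\in K$, in at most $2mk/N$ sets $\ell_a$ with $a\in Z_k$.
\item If $k\in K$ and $S\subseteq Y$ satisfy $N/k<|S|\le q^2L^{-15/2}$, then $|\ell_a\cap S|$
is odd for at least $m/4$ positions $a\in Z_k$.
\item If $|S|\le h$, then $\sum_a(|\ell_a\cap S|-L)_+\le3L|S\cap Y|$.
\end{enumerate}
\end{lemma}

We fix sets $\ell_a$ with these properties, and all further probabilities are conditional on
them. We then draw the following rows of weight $w$. A \emph{$j$-sample} of a set, called its
\emph{pool}, is a uniform subset of size $j$. All samples are drawn independently.

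\begin{description}
\item[A.] For each $a\in Z_0$, take $\gamma$ rows made of $\{a\}\cup\ell_a$ and a
$\lambda$-sample of $X\cup Z$.
\item[B.] For each $k\in K$, take $\rho$ rows made of a $k$-sample of $Y$ and a $(w-k)$-sample
of $X$.
\item[C.] For each $k\in K$ and $a\in Z_k$, take $\gamma$ rows made of $\{a\}\cup\ell_a$, a
$k$-sample of $Y\setminus\ell_a$ and a $(w-2k-1)$-sample of $X$.
\end{description}
We call $\{a\}\cup\ell_a$ the \emph{fixed part} of a row. Note that
$\gamma m\sim nL^{-3}=o(\rho)$, so these families have $r_1=O(n/L)$ rows in total. Let
$\delta_x$ be the expected number of these rows that contain $x$. By Lemma~\ref{lem:sets}(i),
$\delta_x=O(w/L)$. The remaining rows make the matrix regular. Put $v'=v-\lfloor q\rfloor$.

\begin{description}
\item[D.] Take $r_2=v'w-r_1$ rows. For each of them draw a new pool $P$, which contains each
position $x$ independently with probability $\pi_x=1-\delta_x/v'$. If $|P|<n/2$, replace $P$ by
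the set of all positions. The row is a $w$-sample of $P$.
\end{description}

\begin{lemma}\label{lem:regular}
A row of family D contains any given position with probability $(1+o(1))/w$. With probability
$1-o(1)$, families A--D can be completed in polynomial time to a matrix $\Hm$ of type $(v,w)$
by adding $\lfloor q\rfloor w$ rows, at most $2q$ of which contain any given position.
\end{lemma}

The matrix $\Hm$ has $vw\le(1-R)n$ rows, so its code has rate at least $R$.

\subsection{The gains of a typical matrix}

For an error $E$, let $t_X,t_Y,t_Z$ be the sizes of its intersections with $X,Y,Z$. Put
\[
\xi=\exp\Big(-\frac{2wt_X}{|X|}\Big),\quad
\eta_k=\exp\Big(-\frac{2kt_Y}{N}\Big),\quad
\zeta=\exp\Big(-\frac{2\lambda(t_X+t_Z)}{|X\cup Z|}\Big),\quad
\omega=\esp\exp\Big(-\frac{2w|E\cap P|}{|P|}\Big),
\]
where $P$ is the pool of a row of family D. Let $\sigma_a=\chi_{\{a\}\cup\ell_a}(E)$, let
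$\bar\sigma$ be the average of $\sigma_a$ over $a\in Z_0$, and let
\[
G=\rho\,\xi\sum_{k\in K}\eta_k+r_2\,\omega\ \ge\ 0 .
\]
We set $\epsilon_x=1$ if $x\in E$ and $\epsilon_x=-1$ otherwise. Finally, $\bar\Phi$ and
$\bar g_x$ denote the expected contributions of families A--D to $\Phi(E)$ and $g_x(E)$.

\begin{lemma}\label{lem:mean}
If $|E|\le U$, then $\omega\le\exp(-|E|/w)$ and
\begin{align}
\bar\Phi&=M\zeta\bar\sigma+(1+o(1))G+o(M),\label{eq:Phi}\\
\bar g_x&\ge2\theta\zeta\bar\sigma+(1-o(1))G/w-o(\theta)&&(x\in E\cap X),\label{eq:X}\\
\bar g_y&\ge(1-o(1))\frac{\rho\xi}N\sum_{k\in K}k\eta_k-O(\zeta wL^{-9})-o(q)&&(y\in E\cap Y),\label{eq:Y}\\
\bar g_a&=-(1+o(1))\gamma\sigma_a\zeta+(1+o(1))\epsilon_ar_2\omega/w+o(q)&&(a\in Z_0),\label{eq:Z0}\\
\bar g_a&=-(1+o(1))\gamma\sigma_a\xi\eta_k+(1+o(1))\epsilon_ar_2\omega/w+O(\theta)&&(a\in Z_k).\label{eq:Z}
\end{align}
\end{lemma}

An adversary can move a single gain far from its expectation. The next lemma says that it
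cannot lower many gains together.

\begin{lemma}\label{lem:conc}
With probability $1-o(1)$, the following holds for every error $E$ with $|E|\le U$ and every
real $B$.
\begin{enumerate}[(i)]
\item $\Phi=\bar\Phi+O(qw)$. In particular, \eqref{eq:Phi} holds for $\Phi$ as well.
\item If $h$ positions outside $Y$ have $\bar g_x\ge B$, one of them has $g_x\ge B-O(q)$.
\item If $j$ positions of $Y$, with $1\le j\le h$, have $\bar g_y\ge B$, one of them has
$g_y\ge B-O(qh/j+qL^4)$.
\end{enumerate}
\end{lemma}

Small errors are handled by the usual expansion argument.

\begin{lemma}\label{lem:small}
With probability $1-o(1)$, every nonempty error of weight at most $6h$ has a position of
positive gain.
\end{lemma}

\section{Analysis of greedy bit flipping}

We fix a matrix for which Lemmas \ref{lem:regular}, \ref{lem:conc} and \ref{lem:small} hold.
The rest of the argument is deterministic. Here $E$ is the current error. Each step of
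Algorithm~\ref{algo:greedy} changes $|E|$ by one and increases $\Phi$ by twice the largest
gain. We will often use that $t_X<h$ implies $\xi=1-o(1)$. The first two propositions show that
$\Phi$ rises quickly at the beginning.

\begin{proposition}\label{prop:one}
If $|E|\le3J$ and $\Phi<M/4$, some position has gain at least $\gamma/3$.
\end{proposition}

\begin{proof}
Since $\lambda J=o(n)$, both $\zeta$ and $\eta_\kappa$ are $1-o(1)$. From \eqref{eq:Phi} we get
$\bar\sigma\le\frac14+o(1)$ and $G\le2M=o(\rho)$. The first bound shows that $\sigma_a=-1$ for
at least $J/3\ge h$ positions $a\in Z_0$. The second gives $\xi=o(1)$, hence $t_X\ge h$.

If $r_2\omega/w\le\gamma/2$, these positions of $Z_0$ have $\bar g_a\ge(\frac12-o(1))\gamma$ by
\eqref{eq:Z0}. Otherwise the positions of $E\cap X$ have $\bar g_x\ge(\frac12-o(1))\gamma$ by
\eqref{eq:X}, because $\theta=o(\gamma)$. In both cases Lemma~\ref{lem:conc}(ii) concludes.
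\end{proof}

\begin{proposition}\label{prop:two}
If $|E|\le U$, $\Phi\ge M/4$ and $t_X\ge h$, some position has gain at least $\lambda\Phi/n$.
\end{proposition}

\begin{proof}
As $\lambda/n=o(1/w)$, comparing \eqref{eq:X} with \eqref{eq:Phi} gives
$\bar g_x\ge2\lambda\Phi/n-o(\theta)$ for $x\in E\cap X$. Since $\lambda\Phi/n\ge\theta/4$ and
$q=o(\theta)$, Lemma~\ref{lem:conc}(ii) concludes.
\end{proof}

Once $\Phi$ is large enough, the decoder can neither leave the region where our estimates hold
nor get stuck inside it.

\begin{proposition}\label{prop:three}
Suppose that $|E|\le U$ and $\Phi\ge\rho/2$. Then $|E|\le U-1$. If moreover $E$ is nonempty,
some position has positive gain.
\end{proposition}

\begin{proof}
By \eqref{eq:Phi} and $M=o(\rho)$, one of the two terms of $G$ is at least $\rho/5$. If it is
the first, then $\xi\eta_\kappa\ge1/(5L)$. If it is the second, then $|E|=O(w\ln L)$, because
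$\omega\le\exp(-|E|/w)$. In both cases
\begin{equation}\label{eq:barrier}
t_X=O(w\ln L),\qquad\eta_\kappa\ge\frac1{5L},\qquad t_Y\le\frac{N\ln(5L)}{2\kappa}\le q^2L^{-15/2}.
\end{equation}
Hence $|E|\le t_X+t_Y+|Z_0\cup Z|\le(\frac12+o(1))U$, which proves the first claim.

Now assume that no gain is positive. We show that $E$ is empty. By
Proposition~\ref{prop:two} we have $t_X<h$, so $\xi=1-o(1)$.

\medskip\noindent{\bf Step 1: $t_Y\le N/k^*$.}
Suppose not. Then $t_Y\ge wL^2/3$, so $r_2\omega/w=o(1)$. Let $k$ be the smallest element of
$K$ with $kt_Y>N$. Either $k=\kappa$ or $kt_Y\le2N$, so $\eta_k\ge1/(5L)$. By
\eqref{eq:barrier} and Lemma~\ref{lem:sets}(ii), $|\ell_a\cap E|$ is odd for at least $m/4$
positions $a\in Z_k$. If such an $a$ is not in $E$, then $\sigma_a=-1$, and \eqref{eq:Z} gives
\[
\bar g_a\ge(1-o(1))\frac\gamma{5L}-O(\theta)\ge\frac{qL^2}6 .
\]
By Lemma~\ref{lem:conc}(ii), fewer than $h$ of these positions lie outside $E$. Thus
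$t_Z\ge m/5$ and $\zeta\le\exp(-2\lambda m/(5n))=\exp(-\Omega(L^4))$. For $y\in E\cap Y$,
the term $k=\kappa$ of \eqref{eq:Y} now yields
\[
\bar g_y\ge(1-o(1))\frac{\rho\kappa}{5LN}-o(q)=\Omega(qL^5).
\]
As $t_Y\ge h$, Lemma~\ref{lem:conc}(iii) with $j=h$ produces a positive gain, a contradiction.

\medskip\noindent{\bf Step 2: $t_Y<qL^4$.}
By Step 1, $\eta_{k^*}\ge\exp(-2)$. The term $k=k^*$ of \eqref{eq:Y} gives
$\bar g_y=\Omega(wL^{-4})$ for all $y\in E\cap Y$. If $t_Y\ge qL^4$, apply
Lemma~\ref{lem:conc}(iii) with $j=\lceil qL^4\rceil$. The loss is only $O(wL^{-5})$, so some
gain is positive, a contradiction.

\medskip\noindent{\bf Step 3: the auxiliary positions.}
By Step 2, $\eta_k=1-o(1)$ for all $k\in K$. By Lemma~\ref{lem:sets}(i), the number of sets
$\ell_a$ that meet $E$ is at most
\[
t_Y\cdot\frac{2Jw+4mk^*}N=O(wL^{-4})<h .
\]
Every $a\in E\cap Z$ with $\ell_a\cap E=\emptyset$ has $\sigma_a=-1$ and $\epsilon_a=1$, so
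$\bar g_a\ge(1-o(1))\gamma$ by \eqref{eq:Z}. There are fewer than $h$ such positions by
Lemma~\ref{lem:conc}(ii), whence $t_Z<2h$. It follows that $\zeta=1-o(1)$, and the same
argument with \eqref{eq:Z0} gives $|E\cap Z_0|<2h$.

Altogether $|E|<6h$, so $E$ is empty by Lemma~\ref{lem:small}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Start from any error of weight at most $J$. By \eqref{eq:Phi}, $\Phi\ge-(1+o(1))M$. As long as
Proposition~\ref{prop:one} applies, each flip adds at least $2\gamma/3$ to $\Phi$. So we reach
$\Phi\ge M/4$ within $(\frac{15}8+o(1))J<2J$ flips, and the condition $|E|\le3J$ holds
throughout.

From then on, as long as $t_X\ge h$ and $|E|\le U$, Proposition~\ref{prop:two} shows that each
flip multiplies $\Phi$ by at least $1+2\lambda/n$. Since $\Phi\le n$ and $n/M\sim L^9$, this
lasts for $O((n/\lambda)\ln L)$ flips. The weight of the error therefore stays $o(n/\kappa)$,
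which is below $U$, and we reach a state with $t_X<h$. In this state $\xi$ and $\eta_\kappa$
are $1-o(1)$, so \eqref{eq:Phi} gives $\Phi\ge\rho/2$.

By Proposition~\ref{prop:three}, the conditions $|E|\le U$ and $\Phi\ge\rho/2$ are preserved by
all later flips, and the decoder does not stop while $E$ is nonempty. It stops after at most
$r$ flips, so it outputs the transmitted codeword. Finally, the matrix is sampled in polynomial
time and has the properties we used with probability $1-o(1)$.
\end{proof}

\section{Concluding remarks}

The row weight of an MDPC matrix does not by itself confine bit flipping to about $\sqrt n$
errors. The limit is $n^{2/3+o(1)}$, and the obstruction comes only from the column weight and
the number of rows. Our results are asymptotic. The construction already needs
$n^{1/6}$ to exceed about $\ln^{10}n$, far beyond any practical length, and we have not
optimized the logarithmic factors.

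Three questions remain open. First, for the parallel decoder of \cite{T18} with any number of
rounds, the best exponent lies between $1/2$ \cite{BMNR21} and $2/3$ (Theorem~\ref{th:upper}).
Second, our matrices have two columns sharing $\gamma$ rows, so Tillich's criterion would
certify only $O(n^{1/6})$ errors for them. We do not know whether the exponent $1/2$ can be
beaten when all column intersections are polylogarithmic. Third, two rows of family A in the
same group sum to a word of weight at most $2\lambda$. For cryptography, the relevant question
is whether the exponent $1/2$ can be beaten when the dual distance is $\Omega(\sqrt n)$.

\appendix

\section{Estimates on random samples}

We use two standard inequalities. By Hoeffding's inequality, a sum of $p$ independent variables
in $[-b,b]$ deviates from its mean by more than $D$ with probability at most
$2\exp(-D^2/(2pb^2))$. By Chernoff's inequality, a sum of independent indicators with mean
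$\nu$ deviates by at least $\delta\nu$, where $0<\delta\le1$, with probability at most
$2\exp(-\delta^2\nu/3)$. Every pool in the construction has at least $n/3$ elements.

\begin{lemma}\label{lem:parity}
Let $C$ be a $j$-sample of a pool of size $p\ge n/3$ containing $u\le U$ errors, with $j\le w$.
Then $\esp\chi_C(E)=(1-2u/p)^j+O(1/q)$.
\end{lemma}

\begin{proof}
Draw the elements one at a time. If $u_i$ of the first $i$ are errors, the next one is an error
with probability $(u-u_i)/(p-i)$. This differs from $u/p$ by $O(u_i/p+iu/p^2)$, a quantity of
mean $O(wU/n^2)$. So the error indicators can be coupled with $j$ independent Bernoulli
variables of parameter $u/p$, with a mismatch probability $O(w^2U/n^2)=O(1/q)$. For independent
variables the expected sign is $(1-2u/p)^j$.
\end{proof}

\begin{lemma}\label{lem:excess}
Let $C_1,\dots,C_p$, with $p\le n$, be independent random sets. Assume that, for every $j$, any
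$j$ given positions all lie in $C_i$ with probability at most $(3/w)^j$. Put
$D(S)=\sum_i(|C_i\cap S|-L)_+$. Then $\esp D(S)\le1$ whenever $|S|\le h$. With probability
$1-o(1)$, we have $D(S)\le3L|S|$ for all $S$ with $|S|\le h$.
\end{lemma}

\begin{proof}
We have $\prob(|C_i\cap S|=j)\le\binom hj(3/w)^j\le1/j!$. Therefore
\[
\esp\exp\big((|C_i\cap S|-L)_+\big)\le1+\sum_{j>L}\frac{\exp(j)}{j!}\le1+\frac1n .
\]
It follows that $\esp D(S)\le1$ and $\esp\exp D(S)\le3$. By Markov's inequality,
$\prob(D(S)>3L|S|)\le3n^{-3|S|}$. The sum of these bounds over nonempty $S$ is $o(1)$.
\end{proof}

The hypothesis of Lemma~\ref{lem:excess} holds for the sets $\ell_a$. It also holds for the
rows of families A--D with their fixed parts removed.

\section{Proof of Lemma \ref{lem:sets}}

The counts in (i) are binomial, with means $\Omega(L^2)$ that are at most half of the stated
bounds. Chernoff's inequality and a union bound over $O(nL)$ counts give (i).

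For (ii), fix $k$ and $S$. By Lemma~\ref{lem:parity}, each $|\ell_a\cap S|$ with $a\in Z_k$ is
odd with probability at least $\frac12(1-\exp(-2))-o(1)>0.4$. By Hoeffding's inequality, fewer
than $m/4$ of them are odd with probability $\exp(-\Omega(m))$. The number of pairs $(k,S)$ is
$\exp(O(q^2L^{-13/2}))=\exp(o(m))$.

Statement (iii) is Lemma~\ref{lem:excess} applied to $S\cap Y$. \qed

\section{Proof of Lemma \ref{lem:regular}}

We have $\pi_x=1-O(1/L)$, and $\sum_x\delta_x=wr_1$ gives $\sum_x\pi_x=wr_2/v'=(1-o(1))n$. The
size of the pool has standard deviation at most $w$, and the pool is replaced with probability
$\exp(-\Omega(n))$. So a row of family D contains $x$ with probability
\[
\big(1+O(1/w)\big)\frac{\pi_xw}{wr_2/v'}=\big(1+O(1/w)\big)\frac{v'-\delta_x}{r_2}=\frac{1+o(1)}w .
\]
The expected weight of column $x$ in families A--D is thus $v'+O(1)$. By Chernoff's inequality,
all these weights are within $q/2$ of $v'$, except with probability
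$n\exp(-\Omega(q^2/w))=o(1)$.

Each column then lacks between $0$ and $2q$ ones, and $\lfloor q\rfloor w^2$ ones are lacking
in total. List the positions in order, repeating each as often as its column lacks a one. Put
the $i$-th entry of the list in the new row of index $i\bmod\lfloor q\rfloor w$. Every new row
receives $w$ entries, and they are distinct because $2q<\lfloor q\rfloor w$. \qed

\section{Proof of Lemma \ref{lem:mean}}

Since $w/|P|\ge1/w$, and replacing the pool only enlarges it,
\[
\omega\le\prod_{x\in E}\big(1-\pi_x(1-\exp(-2/w))\big)\le\exp(-|E|/w).
\]
For a row $c$ of family A, B, C or D, let $\psi_c$ be $\sigma_a\zeta$, $\xi\eta_k$,
$\sigma_a\xi\eta_k$ or $\omega$ respectively. We claim that
\begin{equation}\label{eq:row}
\esp\chi_c=(1+o(1))\psi_c+O(1/q),\qquad
\esp[\chi_c\mid x\in c]=-\epsilon_x(1+o(1))\psi_c+O(1/q),
\end{equation}
the second estimate being for a position $x$ that can occur in a sample of $c$.

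Consider families A--C first. The fixed part contributes $\sigma_a$, and the samples are
independent. By Lemma~\ref{lem:parity}, a sample contributes
$\exp(-(1+O(1/q))2ju/p)+O(1/q)$. Let $\exp(-b)$ be the corresponding factor $\xi$, $\eta_k$ or
$\zeta$. Then
\[
2ju/p=(1+O(L^{-2}))\,b+o(1).
\]
Indeed, the samples of $X$ have size $(1-O(L^{-2}))w$, and removing $\ell_a$ from $Y$ removes at
most $k$ errors, where $k^2/N=o(1)$. Conditioning on $x\in c$ contributes the sign
$-\epsilon_x$ and lowers $j$, $p$ and possibly $u$ by one, so the same relation holds. If
$b\le L$, the two exponentials have ratio $1+o(1)$. If $b>L$, both are $O(1/n)$. This proves
\eqref{eq:row} for these families.

For family D, apply the same reasoning conditionally on $P$ and then average. For the second
estimate we use two more facts. The probability $w/|P|$ of drawing a given element of the pool
is $(1+o(1))/w$, except on an event of probability $\exp(-\Omega(n/L))$. And forcing $x$ into a
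pool changes $w|E\cap P|/|P|$ by $O(1/w)$. This proves the claim.

We now sum \eqref{eq:row} over the rows. The additive errors amount to $O(n/q)=o(M)$ in
$\bar\Phi$, and to $O(v/q)=o(q)$ in each $\bar g_x$.
\begin{itemize}
\item In $\bar\Phi$, family A gives $M\zeta\bar\sigma+o(M)$, and families B and D give
$(1+o(1))G$. Family C gives $o(G)$, because $\gamma m=o(\rho)$. This is \eqref{eq:Phi}.
\item Let $x\in E\cap X$. It lies in a row of family A with probability $(2+o(1))\lambda/n$,
which gives $2\theta\zeta\bar\sigma+o(\theta)$. It lies in a row of family B or C with
probability $(2+o(1))/w$, and in a row of family D with probability $(1+o(1))/w$. Family C is
again negligible against family B. This gives \eqref{eq:X}.
\item Let $y\in E\cap Y$. The rows of family B with parameter $k$ give
$(1+o(1))\rho k\xi\eta_k/N$. By Lemma~\ref{lem:sets}(i), the expected number of rows of family
C with parameter $k$ that contain $y$ is $O(\gamma mk/N)=o(\rho k/N)$, and each has
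$|\psi_c|=\xi\eta_k$. At most $2\gamma Jw/N=O(wL^{-9})$ rows of family A contain $y$, and each
has $|\psi_c|=\zeta$. The main term of family D is nonnegative. This gives \eqref{eq:Y}.
\item A position $a\in Z_0\cup Z$ is in the fixed part of $\gamma$ rows, which gives the first
terms of \eqref{eq:Z0} and \eqref{eq:Z}. Family D gives the second terms. If $a\in Z$, it also
lies in $O(\theta)$ rows of family A in expectation. \qed
\end{itemize}

\section{Proof of Lemmas \ref{lem:conc} and \ref{lem:small}}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The completing rows change $\Phi$ by at most $qw$ and each gain by at most $2q$, so we may
ignore them. The other rows are independent, and there are at most $n$ of them. The number of
pairs $(E,S)$ with $|E|\le U$ and $|S|\le h$ is at most $\exp((2+o(1))q^2L^{-4})$.

By Hoeffding's inequality, $|\Phi-\bar\Phi|>qw$ has probability at most $2\exp(-q^2/2)$ for
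each $E$. A union bound gives (i).

For (ii) and (iii), write $\sum_{x\in S}g_x=-\sum_c|c\cap S|\chi_c(E)$, and replace $|c\cap S|$
by $\min(|c\cap S|,2L+1)$. Let $c'$ be the row $c$ without its fixed part. The replacement
changes the sum by at most
\[
\gamma\sum_a(|\ell_a\cap S|-L)_++\sum_c(|c'\cap S|-L)_+ .
\]
By Lemma~\ref{lem:sets}(iii) and Lemma~\ref{lem:excess}, this is at most
$3\gamma L|S\cap Y|+3Lh$ in expectation. With probability $1-o(1)$ it obeys the same bound for
all $S$ at once. The truncated terms lie in $[-3L,3L]$. By Hoeffding's inequality, their sum
deviates from its mean by more than $10qh$ with probability at most $2\exp(-5q^2L^{-4})$. A
union bound shows that, with probability $1-o(1)$, all pairs $(E,S)$ satisfy
\[
\sum_{x\in S}g_x\ge\sum_{x\in S}\bar g_x-O\big(qh+qL^4|S\cap Y|\big).
\]
Dividing by $|S|$ gives (ii) and (iii).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:small}]
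Fix a nonempty error $E$ with $|E|\le6h$. For a row $c$ of family D,
\[
\prob(|c\cap E|=1)\ge\sum_{x\in E}\prob(x\in c)-|E|^2(2/w)^2=(1-o(1))\,|E|/w .
\]
Since $r_2\sim vw$, the expected number of such rows that meet $E$ exactly once is at least
$(1-o(1))v|E|$. By Chernoff's inequality there are at least $\frac23v|E|$ of them, except with
probability $\exp(-\Omega(v|E|))$. The sum of these probabilities over all $E$ is $o(1)$. These
rows are unsatisfied, so some $x\in E$ has $u_x\ge2v/3$, and its gain is positive.
\end{proof}

\end{document}
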